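# The Anchored Top-Two Method at Tied Arms: Symmetry Breaking and Poisson Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anchored top-two algorithm (AT2) identifies the best arm with asymptotically optimal sample complexity, and its allocations are described by a deterministic fluid path. That description needs a unique best arm and enough samples to see it. We ask what replaces it when three or more arms share the largest mean, or cannot yet be told apart. We show that AT2 breaks the symmetry. After $N$ samples, two tied arms hold about $N/2$ samples each, and every other tied arm holds $N^X$ for a random $X<1$. For every single parameter exponential family and every forced exploration rate $N^\alpha$, we identify the joint limit law of these exponents through queues driven by Poisson processes. For three Gaussian arms without forced exploration, $\mathbb P(X>x)=(2(1-x)/(2+x))^{1/3}$. We deduce the small-gap limit law of the stopping time when one arm leads $K-1$ equal arms. At a fixed high confidence, the stopping time is a random power of the characteristic time. The power exceeds one with probability about $1-2/K$, and is near $1/\alpha$ for large $K$. For the penalized variant IAT2, which has the same fluid path, the power is one.

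## 1 Introduction

In fixed confidence best arm identification, a learner samples $K$ distributions sequentially and must name the one with the largest mean, with error probability at most $\delta$. Garivier and Kaufmann [4] showed that about $T^\star\log(1/\delta)$ samples are necessary and sufficient as $\delta\to0$, where $T^\star$ is the characteristic time of the instance. Top-two methods [15, 7] approach this bound cheaply by choosing at each step between the empirical leader and one challenger. Bandyopadhyay, Juneja and Agrawal [2] make this choice by the sign of an *anchor* function. They prove that the resulting algorithm AT2 and its variant IAT2 are asymptotically optimal, and they describe the allocations by fluid ODEs.

The fluid description starts once the sample means have separated. With gaps of order $\Delta$ this takes at least order $\Delta^{-2}$ samples, and until then the arms look tied. At an exact tie the fluid indexes vanish and the ODEs give no information. *What does AT2 do when the top arms are tied, and what does this phase cost when they are only nearly tied?*

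**Contributions - Allocations:** One might expect each tied arm to receive a positive share of the samples. We show that exactly two do. The others are starved by a random power of $N$, whose law depends only on the number of tied arms and the exploration parameter $\alpha$. On nearly tied instances, even with distinct means, the best arm is among the starved arms with limiting probability $1-2/K$ after any fixed multiple of $T^\star$ samples.

**Sample complexity:** The bound in [2] involves a time to stability that is independent of $\delta$, but whose dependence on the instance is not quantified. We find the exact exponent of the stopping time, in distribution, on the instances $(\mu_0+\Delta,\mu_0,\dots,\mu_0)$ as $\Delta\to0$. For example, with $\sqrt N$ forced exploration, many arms and a small fixed $\delta$, most runs of AT2 take nearly $(T^\star)^2$ samples. Those of IAT2 take $(T^\star)^{1+o(1)}$.

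**Poisson model:** The role of the fluid ODEs is taken by a system of queues in logarithmic time. Its inputs are the extreme values of the standardized reward sums. The main work is to show that the algorithm tracks this system although the identity of the two favoured arms keeps changing.

**Other related literature:** The closest observations concern tied suboptimal arms. Jourdan et al. [7] report that the unpenalized rule EB-TC performs poorly on such instances, and they propose the logarithmic penalty later used in IAT2. In [2] the same effect is seen for AT2 without forced exploration, and is attributed to unlucky first samples of the best arm. The mechanism found here needs no unlucky start and survives forced exploration. Finite-confidence upper bounds for other top-two rules appear in [6, 13].

Tied best arms have been studied for regret minimization. UCB with enough exploration splits its samples evenly among them [8]. The proportions under Thompson sampling converge in law to a random vector with positive entries [5]. We know of no earlier limit law for a top-two method at a tie. The passage from standardized sums to Ornstein–Uhlenbeck extremes goes back to Darling and Erdős [3]. That index rules compare running extremes of independent paths is familiar from continuous-time bandits [12].

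**Roadmap:** Section 2 recalls the algorithm and Section 3 states the results. Section 4 constructs the Poisson dynamics, and Section 5 links it to the algorithm. Complete proofs are in the appendix.

**Key limitations:** The large parameter in our proofs is $\sqrt{2\log\log N}$. We give no rate of convergence, and the limit laws should not be read as numerical predictions for moderate $N$. Closed forms are obtained only for $\alpha=0$. For $\alpha>0$ we give an exact construction and explicit bounds.

## 2 Problem description and algorithm

**Distributional assumption:** The arms belong to a single parameter exponential family (SPEF), parametrized by the mean, which ranges over an open interval $\mathcal S$. We write $d(x,y)$ for the Kullback–Leibler divergence. If arm 1 is the unique best arm, then
$$(T^\star)^{-1}=\max_{\omega}\min_{a\ne1}\min_x\{\omega_1d(\mu_1,x)+\omega_ad(\mu_a,x)\},$$
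where $\omega$ ranges over probability vectors.

**Notation:** Let $N_a$ and $\tilde\mu_a$ be the current count and sample mean of arm $a$. The *leader* $\ell$ is the arm with the largest sample mean. For $a\ne\ell$ put $x_a=(N_\ell\tilde\mu_\ell+N_a\tilde\mu_a)/(N_\ell+N_a)$. The indexes and the anchor are
$$\mathcal I_a=N_\ell\, d(\tilde\mu_\ell,x_a)+N_a\,d(\tilde\mu_a,x_a),\qquad g=\sum_{a\ne\ell}\frac{d(\tilde\mu_\ell,x_a)}{d(\tilde\mu_a,x_a)}-1 .$$

**The AT2 and IAT2 algorithms [2]:** At iteration $N$:

1. If $\min_aN_a<N^\alpha$, pull a least sampled arm. We call this a *forced* pull.
2. Otherwise, if $g>0$, pull the leader.
3. Otherwise pull the *challenger*, the arm $a\ne\ell$ that minimizes $\mathcal I_a$ (AT2) or $\mathcal I_a+\log N_a$ (IAT2).

Ties are broken uniformly at random. A term of $g$ with $\tilde\mu_a=\tilde\mu_\ell$ takes its limiting value $N_a^2/N_\ell^2$. While some sample mean lies outside $\mathcal S$, steps 2 and 3 may follow any convention that is symmetric in the arms.

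As in [2], we take $\alpha\in(0,1)$. We also allow $\alpha=0$, when step 1 only pulls each arm once. In that case we assume Gaussian arms, and in statements about exact ties we assume that all $K$ arms are tied.

**Stopping rule:** The stopping time $\tau_\delta$ is the first $N$ after which $\min_{a\ne\ell}\mathcal I_a>\beta(N,\delta)$. We take $\delta\le1/4$ and assume $\beta(N,\delta)\le C\log(N/\delta)$. We also assume $\delta$-correctness: on every instance with a unique best arm, the probability of stopping with a wrong leader is at most $\delta$. The threshold of [9], used in [2], has both properties. For the analysis, sampling continues after $\tau_\delta$.

## 3 Theoretical guarantees

For each $k\ge1$ and $\alpha\in[0,1)$, Section 4 constructs exchangeable random variables $X_1,\dots,X_k$ in $[\alpha,1)$. We denote their ordered values by $X_{(1)}\ge\dots\ge X_{(k)}$.

**Theorem 3.1 (Symmetry breaking).** *Suppose that exactly $m\ge3$ arms share the largest mean, and let $k=m-2$. Let $N_{(1)}\ge\dots\ge N_{(m)}$ be their counts after $N$ iterations of AT2. As $N\to\infty$, both $N_{(1)}/N$ and $N_{(2)}/N$ tend to $1/2$ in probability, and*
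$$\Big(\frac{\log N_{(3)}}{\log N},\dots,\frac{\log N_{(m)}}{\log N}\Big)\ \Longrightarrow\ (X_{(1)},\dots,X_{(k)}).$$

**Proposition 3.1 (Law of the exponents).**

*(a) For $\alpha<x<1$,*
$$0<\mathbb P(X_1>x)\le\min\Big\{\Big(\frac{2(1-x)}{2+x-3\alpha}\Big)^{1/3},\ \prod_{j=1}^{k-1}\frac{j}{j+x-\alpha}\Big\}.$$

*(b) Let $\alpha=0$ and $G(\theta)=\theta^{-1}\prod_{i=2}^k i/(i+\theta)$. For $0<x<1$,*
$$\mathbb P(X_{(1)}\le x)=\Big(\frac{2(1-x)}{2+x}\Big)^{1/3}\int_{2(1-x)/x}^\infty\Big(1+\frac3\theta\Big)^{-2/3}|G'(\theta)|\,d\theta .$$
*For $k=1$ this gives $\mathbb P(X_1>x)=(2(1-x)/(2+x))^{1/3}$. For $2\le r\le k$, with $E_0,\dots,E_k$ independent standard exponentials,*
$$X_{(r)}\overset{d}{=}\frac{\sum_{i=r}^kE_i/i}{E_0/2+\sum_{i=1}^kE_i/i}.$$

**Corollary 3.1 (Nearly tied arms).** *Fix $K\ge3$, $\mu_0\in\mathcal S$, $\nu\in\mathbb R^K$ and $M>0$. Run AT2 for $N=\lceil M\Delta^{-2}\rceil$ iterations on the means $\mu_0+\Delta\nu_a$. As $\Delta\to0$, the vector $(\log N_a/\log N)_{a\le K}$ converges in law to a uniformly random permutation of $(1,1,X_1,\dots,X_{K-2})$.*

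Let $\xi$ equal $1$ with probability $2/K$, and otherwise have the law of $1/X_1$ with $k=K-2$. Thus $1\le\xi\le1/\alpha$ and $\mathbb P(\xi>1)=1-2/K$.

**Theorem 3.2 (Stopping time).** *Run AT2 on $(\mu_0+\Delta,\mu_0,\dots,\mu_0)$ with $K\ge3$. Let $\Delta\downarrow0$, and let $\delta$ be fixed or vary so that $\log\log(1/\delta)/\log T^\star\to\gamma\in[0,\infty)$. At every continuity point $u>0$ of the law of $\max\{\xi,1+\gamma\}$,*
$$\Big|\mathbb P\big(\tau_\delta>(T^\star)^u\big)-\mathbb P\big(\max\{\xi,1+\gamma\}>u\big)\Big|\le2\delta+o(1).$$
*In particular, if $\delta\to0$ then $\log\tau_\delta/\log T^\star\Rightarrow\max\{\xi,1+\gamma\}$.*

**Proposition 3.2 (The penalty removes the effect).** *Under IAT2, in the setting of Theorem 3.1, $\log N_{(m)}/\log N\to1$ in probability. Theorem 3.2 holds for IAT2 with $\xi=1$.*

**Remark 3.1.** The benchmark $T^\star\log(1/\delta)$ has exponent $1+\gamma$. By Proposition 3.1(a), $\mathbb P(\xi>u)>0$ for every $u<1/\alpha$, and this probability tends to one as $K\to\infty$. So on these instances AT2 attains the benchmark exponent with probability tending to one exactly when $\gamma\ge1/\alpha-1$. This means $\log(1/\delta)\ge(T^\star)^{1/\alpha-1-o(1)}$.

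**Proof idea of Theorem 3.2:** Until arm 1 has order $T^\star$ samples, the run is statistically close to a run with all arms tied. Theorem 3.1 says that collecting these samples takes $(T^\star)^\xi$ iterations. After that, the anchor allows a challenger to be pulled only when arm 1 leads, and the algorithm soon stops. The proof is in Appendix F.

## 4 Poisson dynamics

**Motivation:** Suppose two tied arms are far ahead of the rest. The anchor keeps their counts level, and it pushes forward any lagging arm that becomes the leader. A lagging arm whose standardized reward sum is $-z$ has index about $z^2/2$, and this value persists while it waits. It moves again only when the index between the two front arms becomes equally large, or when forced exploration reaches it.

Deep minima of a lagging arm therefore act as *barriers*. Large excursions of the difference between the front arms act as *surges* that lift barriers. Surges can have either sign, so they are twice as frequent. A surge is cut short if some lagging arm catches up with the front.

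**Description of the Poisson dynamics:** Let $\Pi_0,\dots,\Pi_k$ be independent Poisson processes of points $(s,h)\in(0,\infty)\times\mathbb R$, with *time* $s$ and *height* $h$. The intensity is $2e^{-h}ds\,dh$ for the surges $\Pi_0$, and $e^{-h}ds\,dh$ for each barrier process $\Pi_i$, $i\ge1$. Fix a cutoff $c$ and keep only the points higher than $c$. There are finitely many in each bounded time interval. Starting from $k$ empty queues, apply these rules:

1. A barrier $(s,h)\in\Pi_i$ joins the back of queue $i$ at time $s$.
2. If $\alpha>0$ and the barrier is still present at time $s/\alpha$, it *expires* and leaves.
3. At a surge of height $y$, let $H_i$ be the largest height in queue $i$, with $H_i=-\infty$ if the queue is empty. Put $y^*=\min\{y,H_1,\dots,H_k\}$. Remove barriers from the head of each queue until it is empty or its head is higher than $y^*$.

Let $X_i^c(t)$ be the arrival time of the head of queue $i$ at time $t$, or $t$ if the queue is empty.

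**Lemma 4.1.**

*(a) As $c\downarrow-\infty$, $X_i^c(t)$ decreases to a limit $X_i(t)\in[\alpha t,t]$. The vector $X(t)$ is nondecreasing in $t$ and has the law of $tX(1)$.*

*(b) Fix $u>0$. Almost surely, each $\Pi_i$, $i\ge1$, has a barrier at some time $s\in(\alpha u,u)$ that is higher than all surges in $(s,u)$. In particular $X_i(u)<u$.*

The exponents in Section 3 are $X_i=X_i(1)$.

## 5 Convergence of algorithmic allocations to the Poisson dynamics

Let arms $1,\dots,m$ be the tied arms, with mean $\mu_0$ and variance $\sigma^2$. For $s\ge0$ and $n=\lfloor e^s\rfloor$, define
$$Z_a(s)=\frac{\sqrt n}{\sigma}\big(\text{mean of the first $n$ rewards of arm $a$}-\mu_0\big).$$
We write $s_a=\log N_a$ and $z_a=Z_a(s_a)$ for the current values.

We observe the algorithm up to iteration $e^L$, with $L\to\infty$. Put
$$\lambda=\sqrt{2\log L},\qquad v=\log L,\qquad w=v^2 .$$
Let $\lambda_0=\lambda+o(1)$ be the large root of $L\lambda_0\varphi(\lambda_0)=2$, where $\varphi$ is the standard normal density. The *height* of a number $z$ is $\lambda(z-\lambda_0)$. An error $o(1/\lambda)$ in $z$ changes its height by $o(1)$.

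**Stages and slots:** *Block* $j$ is the interval $[jw,(j+1)w]$, and its *core* is $[jw+v,(j+1)w-v]$. With $n_j=\lfloor e^{jw}\rfloor$, *stage* $j$ consists of the iterations that begin with $n_j\le N_{(1)}<n_{j+1}$. Let $P_j$ be the two most sampled tied arms at the start of stage $j$. The other tied arms are the *laggards* of the stage.

We place the laggards in slots $1,\dots,k$ and the arms of $P_j$ in slots $m-1,m$. An arm that is a laggard in consecutive stages keeps its slot. Let $a(i,j)$ be the arm in slot $i$ during stage $j$. Taking maxima over the core of block $j$, define
$$h_{i,j}=\text{height of }\max(-Z_{a(i,j)})\quad(1\le i\le m),$$
$$h_{0,j}=\text{height of }\max|Z_{a(m-1,j)}-Z_{a(m,j)}|/\sqrt2 .$$

**Proposition 5.1.** *For each $c'\in\mathbb R$, the point sets $\{(jw/L,h_{i,j})\}_j$, $0\le i\le m$, restricted to $[0,3/2]\times(c',\infty)$, converge jointly to independent Poisson processes. The intensity is $2e^{-h}ds\,dh$ for $i=0$ and $e^{-h}ds\,dh$ otherwise.*

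**Proof idea of Theorem 3.1:** Two challengers near the front cannot both have an extreme index, because that needs a larger deviation than ever occurs in the window. So an extreme minimum index is always a surge of the pair $P_j$, with all laggards far behind. Conversely, a laggard at a deep minimum can be moved only by forced exploration or by such a surge. An induction over the surges above a cutoff then reproduces rules 1–3. The proof is in Appendix E.

## 6 Conclusion

At a tie among three or more arms, AT2 samples two of them evenly and starves the rest by random powers, which a Poisson queueing system determines. This phase sets the exponent of the stopping time when one arm narrowly leads several equal ones. It also separates AT2 from IAT2, which the fluid model does not distinguish. Our proof uses the anchor to keep the two front arms level, and we leave open the corresponding law for top-two rules with a fixed leader probability.

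# Appendix

## A Outline

Appendix B reduces the anchor and the indexes to their Gaussian forms. Appendix C treats the extremes of the standardized sums. Appendix D analyses the Poisson dynamics. Appendix E proves Theorem 3.1, and Appendix F proves the remaining results of Section 3.

## B Gaussian form of the anchor and the indexes

For tied arms $a,b$, define
$$D_{b,a}=\frac{\tilde\mu_b-\tilde\mu_a}{\sigma\sqrt{1/N_a+1/N_b}}=\frac{\sqrt{N_a}\,z_b-\sqrt{N_b}\,z_a}{\sqrt{N_a+N_b}} .$$

**Lemma B.1.** *There is $\kappa>0$ such that, under AT2 or IAT2, almost surely for all large $N$:*

*(a) The leader is a tied arm. Arms with smaller means receive only forced pulls and have $O(N^\alpha)$ samples.*

*(b) $|\sqrt{2\mathcal I_a}-D_{\ell,a}|\le N^{-\kappa}$ for every tied $a\ne\ell$.*

*(c) If $g\le0$, then $N_\ell\ge(1-o(1))N_{(1)}$.*

*(d) $N_{(1)}^2\le\sum_{r=2}^mN_{(r)}^2+N^{2-\kappa}$. In particular $N_{(2)}\ge N_{(1)}/m$.*

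*Proof.* We have $d(x,y)=\int_x^y(t-x)V(t)^{-1}dt$, where the variance function $V$ is smooth and positive. Hence, if $\tilde\mu_\ell$ and $\tilde\mu_a$ are within $\epsilon$ of $\mu_0$,
$$\mathcal I_a=(1+O(\epsilon))\frac{N_\ell N_a}{N_\ell+N_a}\frac{(\tilde\mu_\ell-\tilde\mu_a)^2}{2\sigma^2},\qquad\frac{d(\tilde\mu_\ell,x_a)}{d(\tilde\mu_a,x_a)}=(1+O(\epsilon))\frac{N_a^2}{N_\ell^2}.\tag{1}$$
On compact subsets of $\mathcal S$ these relations hold up to constant factors. For Gaussian arms they are exact.

Let $\alpha>0$. While the smallest count is below $N^\alpha$, step 1 raises it at least once every $K$ iterations. So $\min_aN_a\ge N^\alpha/2$ beyond a deterministic time. By the law of the iterated logarithm, all sample means are eventually within $N^{-\alpha/3}$ of the true means, and $z_a^2=O(\log\log N)$ for tied arms.

The leader is then tied, and tied arms have index $O(\log\log N)$. The other arms have index at least of order $N^\alpha$, so they are never the challenger. This proves (a), and (1) gives (b). It also gives, for small enough $\kappa$,
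$$\Big|N_\ell^2(g+1)-\sum_{a\le m,\ a\ne\ell}N_a^2\Big|\le N^{2-\kappa}.\tag{2}$$
For $\alpha=0$, statements (a), (b) and (2) are immediate. Since $N_{(1)}\ge N/(2m)$ eventually, (2) implies (c).

For (d), consider the last pull of the most sampled arm $a$. It occurred at an iteration at least $N/(2m)$. If it was forced, $a$ had the smallest count. If $a$ was pulled as leader, (2) applies with $g>0$. If it was the challenger, (2) gives $N_a^2\le N_\ell^2+N^{2-\kappa}$. In each case $N_a^2\le\sum_{b\le m,\,b\ne a}N_b^2+N^{2-\kappa}$ at that pull. Since then $N_a$ has increased by one and no count has decreased. Reducing $\kappa$ gives (d). ∎

## C Extremes of the standardized sums

Let $U$ denote a stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|/2}$. We use three classical results.

- **Strong approximation [10].** Standardized i.i.d. variables with a finite moment generating function near zero can be coupled with a Brownian motion $B$ so that their $n$th partial sum is $B(n)+O(\log n)$ almost surely. Taking $U_a(s)=e^{-s/2}B_a(e^s)$, we get independent copies of $U$ with $|Z_a(s)-U_a(s)|\le Ae^{-s/3}$ for a finite random $A$.
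- **Pickands' theorem [11, Chapter 12].** As $z\to\infty$, $\mathbb P(\max_{[0,1]}U>z)\sim z\varphi(z)/2$. The height of $\max_{[0,L]}U$ has limiting distribution function $\exp(-e^{-h})$.
- **The Borell–TIS inequality [1].** The supremum of a continuous centred Gaussian field on a compact set, with variance at most $q$, exceeds its mean by $x$ with probability at most $e^{-x^2/(2q)}$.

**Lemma C.1.** *Fix $c'\in\mathbb R$. With probability tending to one, the following hold on $[0,2L]$.*

*(R1) For every interval $J$ of length $4w$, $\sum_{a\le m}\sup_JZ_a^2\le(1+o(1))\lambda^2$.*

*(R2) $|Z_a(s)-Z_a(s')|\le L^{-1/4}$ whenever $s,s'\ge v$ and $|s-s'|\le1/L$.*

*(R3) Outside the cores, all the processes $-Z_a$ and $|Z_a-Z_b|/\sqrt2$ have height below $c'$.*

*Proof.* The coupling error is at most $A$ everywhere, and at most $AL^{-1/3}$ for $s\ge v$. Also $\sup_{[0,v]}|U|=o(\lambda)$ in probability. So it suffices to treat the $U_a$.

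For $\theta<1/2$, Borell–TIS gives $\mathbb E\exp(\theta\sup_{[0,1]}U^2)<\infty$. Hence $\mathbb E\exp(\theta\sum_a\sup_JU_a^2)=O(w^m)$ for $J$ of length $8w$. Apply Markov's inequality to $O(L)$ such intervals. The bound $(1+\epsilon)\lambda^2$ then fails with probability $O(w^mL^{1-2\theta(1+\epsilon)})$, which tends to zero for $\theta$ near $1/2$. Letting $\epsilon\to0$ slowly gives (R1).

A union bound over $O(L^2)$ intervals shows that the increments of $U_a$ over distance $1/L$ are $O(\sqrt{\log L/L})$. This gives (R2).

The complement of the cores is covered by $O(Lv/w)$ unit intervals. By Pickands' theorem, each contains a height above $c'-1$ with probability $O(1/L)$. This gives (R3). ∎

**Proof of Proposition 5.1:** For $n_j<n\le n_{j+1}$, let the $n$th reward of *slot* $i$ be the $n$th reward of arm $a(i,j)$. Leave the first rewards unpermuted. The slots of stage $j$ are determined by the first $n_j$ rewards of the tied arms, the rewards of the other arms, and the tie-breaking. So the slot rewards are again i.i.d.

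Let $\tilde Z_i$ be their standardized sums. Within block $j$, the unnormalized sums of slot $i$ and arm $a(i,j)$ differ by a constant. By (R1), applied to both arrays, $\tilde Z_i-Z_{a(i,j)}=O(\lambda e^{-v/2})=o(1/\lambda)$ on the core.

Couple $\tilde Z$ with a vector $\mathbf U$ of independent copies of $U$. On block $j$ put
$$\mathbf V_j(s)=\mathbf U(s)-e^{-(s-jw)/2}\,\mathbf U(jw).$$
After a time shift the $\mathbf V_j$ are i.i.d. With probability tending to one, they are within $o(1/\lambda)$ of $\mathbf U$ on all cores. So, up to $o(1)$, we may compute all heights from the core maxima of $\langle e,\mathbf V_j\rangle$, where $e$ ranges over
$$-e_1,\dots,-e_m,\qquad\pm(e_{m-1}-e_m)/\sqrt2 .$$

Let $p_L(h)$ be the probability that one such maximum has height above $h$. By rotation invariance it does not depend on $e$. Pickands' theorem and the argument for (R3) give $(1-p_L(h))^{L/w}\to\exp(-e^{-h})$. Hence $(L/w)p_L(h)\to e^{-h}$.

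Two different directions have inner product at most $1/\sqrt2$. So $\langle e,\mathbf V_j(s)\rangle+\langle e',\mathbf V_j(s')\rangle$ has variance at most $2+\sqrt2$. Apply Borell–TIS on unit squares of $(s,s')$. Both directions exceed height $c'-1$ in a given block with probability at most
$$w^2L^{-4/(2+\sqrt2)+o(1)}=o(w/L).$$
The Poisson limit theorem for i.i.d. rare events now gives independent limits for the $m+2$ directions. Merging the last two gives the process for $i=0$. ∎

## D Analysis of the Poisson dynamics

**Proof of Lemma 4.1:** (a) Let $c'<c$. We claim that the two systems always contain the same barriers higher than $c$. Arrivals and expiries preserve this. At a surge, $y^*>c$ holds in one system exactly when it holds in the other. In that case the two values agree, and barriers of height at most $c$ do not stop the removal. Otherwise neither system removes a barrier higher than $c$.

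This proves monotonicity in $c$. The range and the monotonicity in $t$ hold for every cutoff. The map $(s,h)\mapsto(ts,h+\log t)$ preserves the intensities and the rules, which gives the scaling.

(b) By scaling take $u=1$, and fix $x\in(\alpha,1)$. Start from the highest surge in $(x,1]$ and scan $\Pi_0\cup\Pi_i$ backwards from $x$ to $\alpha$, noting record heights. Some barrier in $(\alpha,x]$ is higher than all later surges up to time 1 exactly when some record is a barrier.

For a Poisson process of intensity $e^{-h}dt\,dh$, the record times are Poisson with intensity $dt/t$ [14, Chapter 4]. Here $t=2+x-3s$, and each record is independently a barrier with probability $1/3$. So the probability that there is no such barrier is
$$\exp\Big(-\int_\alpha^x\frac{ds}{2+x-3s}\Big)=\Big(\frac{2(1-x)}{2+x-3\alpha}\Big)^{1/3}.\tag{3}$$
Such a barrier is still in its queue at time 1. Letting $x\uparrow1$ proves (b). ∎

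By the consistency shown in (a), the quantities $H_i(t)$ and $y^*$ are well defined without a cutoff. Let $\bar H_i(t)$ be the largest height in $\Pi_i$ up to time $t$. The variables $e^{-\bar H_i(t)}$ are independent exponentials of rate $t$. We use the standard fact that the $r$th largest of $k$ independent standard exponentials has the law of $\sum_{i=r}^kE_i/i$.

**Proof of Proposition 3.1:** (a) The first upper bound is (3). For the second, every surge before time 1 has $y^*\le\min_{i\ge2}\bar H_i(1)$. If $\Pi_1$ has a higher barrier in $(\alpha,x]$, then $X_1\le x$. The probability that it has none is $\mathbb E\exp(-(x-\alpha)\sum_{j<k}E_j/j)$, which is the stated product.

For positivity, take $x'\in(x,1)$. With positive probability, no barrier before $x'$ has positive height, while in $(x',1)$ every queue receives a barrier of positive height and a surge of positive height follows. The first surge with $y^*>0$ then removes all barriers that arrived before $x'$.

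(b) Let $\alpha=0$. We use two observations.

First, queue $i$ has lost all barriers from $[0,x]$ by time 1 exactly when some surge in $(x,1]$ has $y^*\ge H_i(x)$. This event lies between $\{X_i>x\}$ and $\{X_i\ge x\}$. The probabilities computed below are continuous in $x$, so the distinction is immaterial.

Second, $H_i$ decreases only when it is the smallest of $H_1,\dots,H_k$. So for fixed $h$, the set $\{i:H_i>h\}$ can lose an element only when it is full, and it then loses just one. Hence, for $r\ge2$, the $r$th smallest $H_i(t)$ equals the $r$th smallest $\bar H_i(t)$.

*The case $r\ge2$.* Let $h$ be the $r$th smallest $H_i(x)$, and let $W=e^{-h}$. Then $xW\overset d=\sum_{i\ge r}E_i/i$. To get $y^*\ge h$, each of the $r-1$ lower queues must first receive a barrier higher than $h$, which happens at rate $W$ for each. A surge higher than $h$ must then occur, at rate $2W$. These events also suffice, since no barrier of height at least $h$ leaves earlier. The first surge with $y^*\ge h$ therefore comes at a time distributed as
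$$x+x\,\frac{\sum_{i=1}^{r-1}E_i/i+E_0/2}{\sum_{i=r}^kE_i/i}.$$
Comparing this time with 1 gives the law of $X_{(r)}$.

*The case $r=1$.* Put $W(t)=\exp(-\min_iH_i(t))$, which is almost surely finite by Lemma 4.1(b). By scaling, the distribution function $f$ of $tW(t)$ does not depend on $t$. Let $\psi(\theta)=\int e^{-\theta q}df(q)$. The first surge after $x$ that is higher than $\min_iH_i(x)$ has $y^*\ge\min_iH_i(x)$. Hence
$$\mathbb P(X_{(1)}\le x)=\mathbb E\,e^{-2(1-x)W(x)}=\psi\big(2(1-x)/x\big).$$

The event $W(t)<q$ says that all $k$ queues hold a barrier higher than $-\log q$. It is entered at rate $q$ when exactly $k-1$ queues do, and it is left at rate $2W(t)$. By the second observation, at least $k-1$ queues do with probability $F(qt)$, where $F$ is the distribution function of $\sum_{i=2}^kE_i/i$. The rates are bounded, so $f$ is absolutely continuous, $f(0+)=0$, and
$$qf'(q)=q\,(F(q)-f(q))-2\int_0^qp\,df(p)\quad\text{a.e.}$$
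The Laplace transform of $F$ is $G$. Taking transforms gives $-\psi'=-G'+(\psi/\theta)'+2\psi'/\theta$, which rearranges to
$$\big((1+3/\theta)^{1/3}\psi\big)'=(1+3/\theta)^{-2/3}G'.$$
Integrating from $\theta=2(1-x)/x$ to infinity, with $\psi(\infty)=0$, gives the formula. ∎

## E Proof of Theorem 3.1

We work on the event that (R1)–(R3) hold and that Lemma B.1 holds from iteration $e^{\sqrt L}$ onwards. Its probability tends to one. We consider only iterations up to $e^L$, and stages with $jw\ge\eta L$ for a fixed $\eta>0$. There $N^{-\kappa}=o(1/L)$, and all error terms below are uniform. Stage $j$ takes place at iterations $\exp(jw+O(w))$. By Lemma B.1(d),
$$s_b\ge jw-O(1)\quad\text{for }b\in P_j,\text{ from the start of stage $j$ onwards.}\tag{4}$$

### E.1 Pulls with an extreme index

Call a laggard $a$ *far* in stage $j$ if $s_a<(j-2)w$. The *level* of a challenger pull is $\zeta=\min_{a\ne\ell}\sqrt{2\mathcal I_a}$.

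If $g\le0$ and $a$ is far, then $N_a/N_\ell=O(e^{-2w})$ by Lemma B.1(c). So Lemma B.1(b) and (R1) give
$$\sqrt{2\mathcal I_a}=-z_a+o(1/\lambda).\tag{5}$$
If all laggards are far and $P_j=\{b,b'\}$, then Lemma B.1(d) gives $|s_b-s_{b'}|\le1/L$. So by (R2),
$$D_{b',b}=\big(Z_{b'}(s_b)-Z_b(s_b)\big)/\sqrt2+o(1/\lambda).\tag{6}$$

**Lemma E.1.** *At a challenger pull in stage $j$ with $\zeta\ge0.9\lambda$, the leader is in $P_j$ and all laggards are far.*

*Proof.* Suppose two tied arms $a,b\ne\ell$ both have log-count at least $(j-2)w$. Write $D_{\ell,a}=p_az_\ell-(1-p_a^2)^{1/2}z_a$. Here $p_a^2=N_a/(N_a+N_\ell)\le1/2+o(1)$ by Lemma B.1(c), and likewise for $b$. Cauchy–Schwarz and (R1) give
$$D_{\ell,a}+D_{\ell,b}\le\sqrt{2+2p_ap_b}\,\sqrt{z_\ell^2+z_a^2+z_b^2}\le(\sqrt3+o(1))\lambda .$$
This contradicts $2\zeta\ge1.8\lambda$. So there is at most one such arm, and (4) finishes the proof. ∎

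**Lemma E.2.** *Suppose a tied arm $a$ receives an unforced pull when $z_a\le-(1-o(1))\lambda$. Then it is pulled as the challenger, under either algorithm. Under AT2, if $a$ is a laggard, then it is far and $\zeta=-z_a+o(1/\lambda)$.*

*Proof.* Let $b\ne a$ be a tied arm with $N_b\ge N_a/m$. Then $z_b\sqrt{N_a/N_b}=o(\lambda)$. Indeed, if $s_b\le s_a+3w$, then (R1) gives $z_b=o(\lambda)$. Otherwise $N_a/N_b\le e^{-3w}$ and $z_b=O(\lambda)$. It follows that
$$D_{b,a}\ge(1-o(1))\lambda/\sqrt{m+1}.\tag{7}$$
Such a $b$ exists by Lemma B.1(d). So $a$ is not the leader, and is the challenger. By Lemma B.1(c), (7) also holds for $b=\ell$, so under AT2 the level $\zeta$ is of order $\lambda$.

Suppose that $a$ is a laggard of the current stage $j$ but is not far. Take $b\in P_j\setminus\{\ell\}$. Both $s_\ell$ and $s_b$ lie with $s_a$ in $[(j-2)w,(j+1)w]$, so (R1) gives $z_\ell,z_b=o(\lambda)$. Then $\zeta\le D_{\ell,b}+o(1)=o(\lambda)$, a contradiction. So $a$ is far, and (5) applies. ∎

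### E.2 Barriers and surges

Fix $c'<c$. A *peak* is a pair $(i,j)$ with $h_{i,j}>c'$ and time $jw/L\le3/2$. It is *high* if $h_{i,j}>c$. It is a *surge* if $i=0$, and a *barrier* of slot $i$ if $1\le i\le k$. We impose two further conditions.

**(S1)** The peak times, these times divided by $\alpha$ (if $\alpha>0$), and the numbers $0,1$ are pairwise at least $\eta$ apart. So are the peak heights and the numbers $c,c'$.

**(S2)** For every high peak at a time $u<1$ and every $i\le k$, slot $i$ has a barrier at a time $s\in(\alpha u,u)$ that is higher than all surges in $(s,u)$.

The event in Lemma 4.1(b) depends only on points before time $u$. By the Mecke formula it therefore holds, almost surely, at the times of all points of the limiting Poisson processes. Only finitely many of these points are high. So by Proposition 5.1, given $c$, we can choose $c'$ and then $\eta$ so that (S1) and (S2) hold with limiting probability as close to one as we wish. We assume both, with $L$ large.

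The *owner* of barrier $(i,j)$ is the arm $a(i,j)$. The barrier is *passed* when its owner is pulled at the first count that attains $h_{i,j}$. It is *cleared* once its owner's log-count is beyond the core of block $j$. The owner *sits at* the barrier while its log-count is in that core.

**Lemma E.3.**

*(a) From stage $j$ until barrier $(i,j)$ is cleared, its owner is a laggard in slot $i$.*

*(b) A barrier with time $s$ and height $h$ is cleared by iteration $\exp((s/\alpha+o(1))L)$ if $\alpha>0$. A forced pull can pass it only at such an iteration, and never if $\alpha=0$. Any other pull that passes it is a challenger pull whose level has height $h+o(1)$, in a stage $j'$ with $h_{0,j'}>h$.*

*(c) Let $h$ be the height of a high peak. At a challenger pull whose level has height $h+o(1)$, every laggard sits at a barrier of its slot, in an earlier block, with height at least $h$.*

*Proof.* (a) The owner has log-count at most $(j+1)w-v$. By (4) it does not belong to $P_{j'}$ for any $j'>j$, so it keeps its slot.

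(b) A forced pull requires a count below $N^\alpha$, and all counts are at least $N^\alpha/2$. This proves the claims about forced exploration. For an unforced pull, (a) and Lemma E.2 give the level. By Lemma E.1, $P_{j'}=\{\ell,b\}$ for some $b$, and all laggards are far. Since $\zeta\le\sqrt{2\mathcal I_b}$, (6) shows that $|Z_\ell(s_b)-Z_b(s_b)|/\sqrt2$ has height at least $h-o(1)$. By (4) and (R3), $s_b$ lies in the core of block $j'$. Thus $h_{0,j'}\ge h-o(1)$, and (S1) gives $h_{0,j'}>h$.

(c) Let $a$ be a laggard. By Lemma E.1 and (5), it is far and $-z_a$ has height at least $h-o(1)$. By (R3), $s_a$ lies in the core of an earlier block $j$. Let $i$ be the slot of $a$ in stage $j$. Then $h_{i,j}\ge h$ by (S1), so $(i,j)$ is a high peak.

Suppose $i>k$, that is, $a\in P_j$. Block $j$ carries no surge, by (S1). By (b), the $k$ barriers that (S2) supplies for this peak are not passed by the end of stage $j$. By (a), their owners are the laggards of both stages $j$ and $j+1$. So $a\in P_{j+1}$, and (4) places $s_a$ beyond the core of block $j$, a contradiction. Hence $i\le k$, and by (a) arm $a$ is still in slot $i$. ∎

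### E.3 The algorithm tracks the queues

Apply rules 1–3 of Section 4 to the high barriers and high surges just defined. Let $Q_i(t)$ be the resulting version of $X_i^c(t)$.

**Lemma E.4.** *Consider the start and the end of each stage that carries a high surge before time 1, and also iteration $e^L$. At each of these moments, no barrier in a queue has been passed, and every barrier that has left its queue has been cleared.*

*If a high surge at time $u<1$ finds all queues nonempty, then at the end of its stage the laggard in slot $i$ has log-count at least $(Q_i(u)-o(1))L$.*

*Proof.* We use induction over the high surges. Between their stages, Lemma E.3(b) shows that a high barrier is passed only at its expiry. By (S1), an expired barrier is cleared before the next moment under consideration. So the claim is preserved between these stages.

Now let stage $j$ carry a high surge of height $y$ at time $u$. No barrier expires during this stage. By Lemma E.3(a), all barriers in queue $i$ are owned by the current laggard in slot $i$.

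*The algorithm passes no more than rule 3 removes.* Suppose a high barrier of height $h$ is passed during the stage. Then $h<y$ by Lemma E.3(b). By Lemma E.3(c), every laggard then sits at a barrier of its slot with height at least $h$. That barrier is not cleared, so by induction it was in its queue at the start of the stage. Hence $h\le y^*$.

If some queue is empty, no high barrier is passed and we are done. Otherwise, in each queue, the first barrier higher than $y^*$ is not passed, and neither are those behind it.

*The algorithm clears all that rule 3 removes.* Suppose all queues are nonempty. We find a challenger pull in this stage whose level has height $y^*+o(1)$.

**Case I: some laggard, say in slot $i$, ceases to be far during the stage.** By (S1) it clears all of queue $i$, and so passes the highest barrier there. The previous step gives $H_i\le y^*$, so $H_i=y^*$ and rule 3 empties queue $i$. Both claims hold for this slot, with $Q_i(u)=u$. The pull that passes this barrier has the required level, by Lemma E.3(b).

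**Case II: all laggards stay far.** Let $n$ be a count that attains $h_{0,j}$. Write $P_j=\{b,b'\}$ with $Z_{b'}(\log n)>Z_b(\log n)$. Since $P_{j+1}=P_j$, (4) shows that $b$ is pulled at count $n$ during the stage. At that pull $D_{b',b}$ has height $y+o(1)$ by (6), so $b$ is not the leader. The pull is not forced, because the laggards have fewer samples. So $b$ is the challenger, and $b'$ is the leader by Lemma B.1(c). The level has height $y+o(1)$. Lemma E.3(c) then gives $H_i\ge y$ for every $i$, so $y^*=y$.

Apply Lemma E.3(c) to the pull just found. Each remaining laggard sits at a barrier of its queue with height at least $y^*$, and hence above $y^*$ by (S1). It has not passed the first such barrier, so it sits at that one. It has therefore cleared all earlier barriers, and its log-count is $(Q_i(u)+o(1))L$. ∎

**Proof of Theorem 3.1:** Let $Y=(\log N_{(r+2)}/L)_{r\le k}$ at iteration $e^L$. Write $x^\downarrow$ for the decreasing rearrangement of a vector $x$. Inequalities between vectors are coordinatewise.

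By Lemma E.4, no laggard has passed the head of its queue. Hence
$$Y\le Q(1)^\downarrow+o(1).$$
Fix $\epsilon\in(0,1)$. Let $u$ be the time of the last high surge in $(1-\epsilon,1)$ that finds all queues nonempty, if there is one. Counts never decrease, so Lemma E.4 and (4) give
$$Y\ge Q(u)^\downarrow-o(1)\ge Q(1-\epsilon)^\downarrow-o(1).$$

The queue rules depend continuously on a finite configuration whose times, expiry times and heights are distinct. So Proposition 5.1 gives $(Q(1-\epsilon),Q(1))\Rightarrow(X^c(1-\epsilon),X^c(1))$. The limiting probability that $u$ exists tends to one as $c\to-\infty$, by Lemma 4.1(b) applied at the highest surge in $(1-\epsilon,1)$. Also $Q$ does not depend on $c'$ or $\eta$, so the probability that (S1) or (S2) fails can be sent to zero first.

Let $\Phi$ be a continuous increasing function on $[0,1]^k$. Sending $c\to-\infty$ and using the scaling in Lemma 4.1(a), we obtain
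$$\mathbb E\,\Phi\big((1-\epsilon)X(1)^\downarrow\big)\le\liminf_{L\to\infty}\mathbb E\,\Phi(Y)\le\limsup_{L\to\infty}\mathbb E\,\Phi(Y)\le\mathbb E\,\Phi\big(X(1)^\downarrow\big).$$
Let $\epsilon\to0$. Taking $\Phi$ to be any monomial gives $Y\Rightarrow X(1)^\downarrow$.

Since $X_{(1)}<1$ almost surely, $N_{(3)}/N\to0$ in probability. Lemma B.1(a) and (d) then show that $N_{(1)}/N$ and $N_{(2)}/N$ tend to $1/2$. ∎

## F Nearly tied arms and IAT2

Let $\mathbb P_0$ be the law of the run when all means equal $\mu_0$, and $\mathbb P_\Delta$ its law on the perturbed instance. If their Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_\Delta,\mathbb P_0)$ is at most $D$ on some $\sigma$-field, then every event $A$ in it satisfies
$$|\mathbb P_\Delta(A)-\mathbb P_0(A)|\le\sqrt{D/2},\qquad\mathbb P_\Delta(A)\le\frac{D+\log2}{\log(1/\mathbb P_0(A))}.\tag{8}$$
These are Pinsker's inequality and the data processing inequality. Below, $C$ denotes constants independent of $\Delta,\delta,M$ and $\epsilon$.

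**Proof of Corollary 3.1:** Let $V_M$ be the vector $(\log N_a/\log\Delta^{-2})_a$ after $\lceil M\Delta^{-2}\rceil$ iterations. Under $\mathbb P_0$ it has the stated limit for every $M$, by Theorem 3.1 and symmetry. For $\epsilon<M$, the bounded vectors $V_\epsilon\le V_M$ have the same limit law. So $V_M-V_\epsilon\to0$ in $\mathbb P_0$-probability.

The divergence over these iterations is bounded, so by (8) the same holds under $\mathbb P_\Delta$. The two laws of $V_\epsilon$ are within $C\sqrt\epsilon+o(1)$ in total variation. Let $\epsilon\to0$. ∎

**Proof of Theorem 3.2:** Write $T=T^\star$. Since $d$ is locally quadratic, $T$ is of order $\Delta^{-2}$. Let $\rho_M$ be the iteration at which arm 1 receives its $\lceil MT\rceil$th sample.

**Step 1: the time to sample arm 1.** Under $\mathbb P_0$, Theorem 3.1 and symmetry give $\log N_1/\log N\Rightarrow1/\xi$. Hence, for every $M>0$,
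$$\log\rho_M/\log T\Rightarrow\xi.\tag{9}$$
So $\mathbb P_0(\rho_\epsilon\le T^u<\rho_M)\to0$ for $\epsilon<M$ and every continuity point $u$ of $\xi$.

The run up to $\rho_M$ uses only $\lceil MT\rceil$ rewards of arm 1, and the other arms have the same law under both measures. The divergence is therefore at most $CM+o(1)$. By (8), the last probability also tends to zero under $\mathbb P_\Delta$, and the two laws of $\rho_\epsilon$ are within $C\sqrt\epsilon+o(1)$. Thus (9) holds under $\mathbb P_\Delta$ too.

**Step 2: lower bounds.** Raise the mean of one arm $b$ slightly above $\mu_0$, and let the increase tend to zero. By $\delta$-correctness, under $\mathbb P_0$ the probability of stopping by any given iteration with a leader other than $b$ is at most $\delta$. Using $b=1$ and $b=2$ gives $\mathbb P_0(\tau_\delta<\infty)\le2\delta$.

By (8), $\mathbb P_\Delta(\tau_\delta<\rho_\epsilon)\le2\delta+C\sqrt\epsilon+o(1)$. Together with (9), and letting $\epsilon\to0$, this yields
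$$\mathbb P_\Delta(\tau_\delta>T^u)\ge\mathbb P(\xi>u)-2\delta-o(1).$$
If $\gamma>0$ and $u<1+\gamma$, then (8) also gives
$$\mathbb P_\Delta(\tau_\delta\le T^u)\le\frac{CT^{u-1}+\log2}{\log(1/(2\delta))}\to0 .$$
Since $\xi\ge1$, these bounds prove the theorem for $u<1+\gamma$, and the lower bound for $u>1+\gamma$. The point $u=1+\gamma$ is an atom and is excluded.

**Step 3: upper bound.** Let $1+\gamma<u'<u$. Apply Doob's inequality to the sample means, which are reverse martingales. With probability at least $1-C/M$, every arm's sample mean is within $\Delta/4$ of its true mean at all counts from $MT$ onwards. Also, with probability tending to one, (1) holds with factors $1+o(1)$ from iteration $\rho_{2M}$ onwards. For $\alpha>0$ this follows from the same inequality and $\min_aN_a\ge N^\alpha/2$. For $\alpha=0$, (1) is exact.

Work on these events, at iterations between $\rho_{2M}$ and $\min\{\tau_\delta,T^u\}$. No arm $a\ne1$ with $N_a\ge MT$ is the leader. If $g\le0$, then (1) gives $N_\ell\ge N_a/2$ for all $a$. In particular $N_\ell\ge N_1/2\ge MT$, so $\ell=1$.

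A challenger with $N_a\ge MT$ therefore has $\mathcal I_a\ge N_a/(CT)$. Since the algorithm has not stopped, its index is at most $C\log(T^u/\delta)$. This also holds for IAT2, where the challenger's index exceeds the smallest one by at most $\log N$. Consequently every arm $a\ne1$ has
$$N_a\le B:=1+\max\{\rho_{2M},\ T^{\alpha u},\ CT\log(T^u/\delta)\}.$$
Arm 1 receives only forced pulls, or pulls as leader with $g>0$. So $N_1\le CB$ by (1), and $\min\{\tau_\delta,T^u\}\le CB$.

If $\rho_{2M}\le T^{u'}$, then $B=o(T^u)$, and hence $\tau_\delta\le T^u$. By (9),
$$\limsup\mathbb P_\Delta(\tau_\delta>T^u)\le\mathbb P(\xi\ge u')+C/M .$$
Let $M\to\infty$ and $u'\uparrow u$. ∎

**Proof of Proposition 3.2:** Fix $0<\epsilon<(1-\alpha)/2$. By Pickands' theorem and the strong approximation, with probability tending to one each tied arm $a$ has a count $n\in[e^{(1-2\epsilon)L},e^{(1-\epsilon)L}]$ with $Z_a(\log n)\le-(1-o(1))\lambda$.

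The arm that is most sampled at iteration $e^L$ was pulled at its count $n$. This pull was not forced, since $n>e^{\alpha L}$. By Lemma E.2 it was a challenger pull. The IAT2 rule then gives $\log n\le\mathcal I_b+\log N_b$ for every $b\ne\ell$. For tied $b$ we have $\mathcal I_b=O(\lambda^2)=o(L)$, by Lemma B.1(b) and (R1). Also $N_\ell\ge n/2$ by Lemma B.1(c).

So every tied arm has log-count at least $(1-2\epsilon-o(1))L$, which proves the first claim. The proof of Theorem 3.2 now applies unchanged with $\xi=1$. ∎
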